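# How Much of a LOCO Score Is Unique? A Duality Theorem and the Limits of Disentangling Interactions and Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The DIP decomposition explains the predictive power of two groups of features through their interactions and their dependencies. We determine how much of this picture can survive with more groups. In a nonnegative decomposition, the unique contribution of a feature $B$ over a feature $A$ is at most the total LOCO score along any chain of features from $A$ to $B$. Our main theorem computes the least such total, for general losses and all distributions. It equals the largest standalone advantage of $B$ over $A$ under a part of the loss, so the dependence between $A$ and $B$ drops out.

This gives the exact range of possible unique contributions. Under squared loss, redundancy depends only on the histograms of the separate predictions, and any two useful features are redundant, even independent ones. Exactly one nonnegative decomposition of explained variance is additive in the loss, and we give it in closed form. We also prove versions of the obstruction for signed decompositions and for decompositions of a single distribution.

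## 1 INTRODUCTION

The Leave-One-Covariate-Out (LOCO) score measures how much a feature improves prediction once other features are known (Lei et al., 2018). It mixes what the feature contributes alone with what it contributes in cooperation.

For two groups and squared loss, König, Günther and von Luxburg (2024) separated these effects with their DIP decomposition. Its interaction term vanishes for additive targets, and its dependence term vanishes for independent groups. One would like the same for any number of features and any loss: a division of predictive power into unique, redundant and synergistic pieces, in which redundancy reflects dependence and synergy reflects interaction.

This paper gives an exact formula for how large a unique piece can be. The formula rules out the hoped-for division and identifies what can replace it.

An example shows the mechanism. Let $Y=X_1+X_2$ with independent standard normal features. DIP finds neither interaction nor dependence, so each feature seems to own one unit of variance. Now suppose that we also record a noisy measurement $X_3$ of $Y$. For a suitable noise level, $X_3$ adds $1/3$ to $X_1$, and $X_2$ adds $1/3$ to $X_3$. Whatever $X_2$ has and $X_1$ lacks must be gained in one of these two steps. Hence $X_2$ owns at most $2/3$. Longer chains push this bound to zero.

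Section 4 defines the cost of the cheapest chain. Section 5 shows that chains can change the dependence between two features for free. Section 6 computes the cost, and Section 7 draws the consequences.

**Contributions**

- We prove a duality theorem for the cheapest chain (Theorem 7) and evaluate it for squared loss, classification error and cross-entropy (Theorem 8).
- We show that the transitive closure of conditional irrelevance is, up to limits, the Blackwell order (Theorem 5).
- We find the exact range of the unique contribution (Theorem 10) and the only nonnegative decomposition of explained variance that is additive in the loss (Theorem 11).
- We show that the obstruction persists for a natural class of signed decompositions (Theorem 12) and without any consistency across distributions (Theorem 13).

## 2 RELATED WORK

**Commonality Analysis.** Commonality coefficients split explained variance by inclusion–exclusion and can be negative (Seibold and McPhee, 1979). DIP refines the two-group case. Gottwald and Braun (2024) propose a two-source decomposition for general losses.

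**Partial Information Decomposition.** Our framework is that of Williams and Beer (2010), in the formulation of Gutknecht et al. (2021). The fact that sums of minima give nonnegative decompositions is theirs; see also Barrett (2015), Mages et al. (2024) and Van Santen et al. (2026). The impossibility theorems of Rauh et al. (2014) and Matthias et al. (2025) show that nonnegativity conflicts with further axioms for mutual information.

Bertschinger et al. (2014) *assume* that redundancy depends only on the feature–target marginals, an axiom that remains contested (Liardi et al., 2026). Closest to our work, Rauh et al. (2019) prove a triangle inequality for the unique information of Bertschinger et al. We start from the triangle inequality and compute, for each loss, the largest score below LOCO that obeys it.

**Comparison of Experiments and Forecasts.** Garblings go back to Blackwell (1953). Brooks et al. (2024) compare jointly distributed signals and note that sufficiency is not transitive. Murphy curves and mixture representations of losses are due to Schervish (1989) and Ehm et al. (2016). Our squared-loss formula is a one-sided version of a metric of Zolotarev (1976), which Bołbotowski and Bouchitté (2024) relate to common upper bounds in the convex order.

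**Borrowed Ideas.** Example 4 resembles the chained Bell inequalities (Braunstein and Caves, 1990). The proof of Theorem 5 is inspired by lifted random walks (Diaconis et al., 2000). The repeated use of a small reserve in the proof of Theorem 7 parallels the cancellation argument of Dubra et al. (2004). Theorem 13 uses standard secret sharing (Benaloh and Leichter, 1988).

## 3 BACKGROUND

### 3.1 Notation

The target $Y$ has a fixed distribution $p$. A **feature** is any random variable jointly distributed with $Y$, so a group of features is again a feature. All variables take values in standard Borel spaces. To **adjoin** a feature is to extend the data generating process (DGP) by a variable with any chosen conditional distribution given the existing variables, including $Y$. We call $B$ a **garbling** of $A$ if $(Y,B)$ has the same distribution as $(Y,A')$ for some $A'$ with $Y\perp A'\mid A$.

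A **loss** is a function $L(a,y)\ge0$ with $\mathrm E L(a,Y)<\infty$ for every action $a$. The risk $r(A)$ is the infimum of $\mathrm E L(f(A),Y)$ over measurable predictors $f$ with finitely many values. We set
$$v(A):=r(\emptyset)-r(A),\qquad \mathrm{LOCO}(B\mid A):=v(A,B)-v(A).$$
For squared loss, $v(A)=\mathrm{Var}(f_A)$ with $f_A:=\mathrm E(Y\mid A)$. For cross-entropy with finitely many classes and strictly positive predictions, $v(A)=I(Y;A)$. For every loss, $Y\perp B\mid A$ implies $\mathrm{LOCO}(B\mid A)=0$.

### 3.2 Decompositions of Predictive Power

Let $X=(X_1,\dots,X_d)$. A **pattern** $\Gamma$ is a nonempty family of nonempty subsets of $\{1,\dots,d\}$ that is closed under supersets. It lists the groups that have access to some piece of predictive power.

**Definition 1 (Decompositions and Rules).** A *decomposition* assigns real numbers $\pi(\Gamma)$ to the patterns such that $v(X_S)=\sum_{\Gamma\ni S}\pi(\Gamma)$ for all $S$. Its redundancies and unique contributions are
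$$\mathrm{Red}(S_1,\dots,S_k):=\sum_{\Gamma\ni S_1,\dots,S_k}\pi(\Gamma),\qquad \mathrm{Un}(T\mid S):=v(X_T)-\mathrm{Red}(S,T).$$
A *rule* assigns a decomposition to every feature vector, in such a way that $\mathrm{Red}(S_1,\dots,S_k)$ depends only on the joint distribution of $(Y,X_{S_1},\dots,X_{S_k})$. We then write $\mathrm{Red}(A_1,\dots,A_k)$ and $\mathrm{Un}(B\mid A)$. *Nonnegative* means that $\pi\ge0$.

For $d=2$ there are four pieces: redundancy, synergy and two unique contributions. DIP takes its signed dependence term as the redundancy and its interaction surplus as the synergy.

For two groups, nonnegativity is easy to obtain. The choice $\mathrm{Red}(A,B)=(v(A)+v(B)-v(A,B))_+$ makes all four pieces nonnegative. Under squared loss it also vanishes for independent groups.

## 4 A THIRD FEATURE CONSTRAINS THE OTHER TWO

We first name the quantity that appeared in the introduction.

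**Definition 2 (Chained LOCO).** The chained LOCO score is
$$\Lambda(B\mid A):=\inf\sum_{i=1}^n\mathrm{LOCO}(Z_i\mid Z_{i-1}),$$
where $Z_0=A$, $Z_n=B$, and the infimum runs over all $n$ and all adjoined features $Z_1,\dots,Z_{n-1}$.

Chains can be concatenated, so $\Lambda(C\mid A)\le\Lambda(B\mid A)+\Lambda(C\mid B)$. Thus $\Lambda$ is the largest score below LOCO that satisfies the triangle inequality.

**Proposition 3 (Chains Bound Unique Contributions).** If a rule is nonnegative for $d\le3$, then $\mathrm{Un}(B\mid A)\le\Lambda(B\mid A)$.

All proofs are in Appendix A.1, and the examples are derived in Appendix A.2.

**Example 4 (Rotating the Noise).** Let $Y=X_1+X_2$ as in the introduction. Put $V=X_1-X_2$, and let $V'$ be an independent copy of $V$. The features
$$Z_i=\tfrac12\big(Y+V\cos(\pi i/n)+V'\sin(\pi i/n)\big)$$
lead from $X_1$ to $X_2$. Their total LOCO score is $1$ for $n=1$, is $2/3$ for $n=2$, and is at most $\pi^2/(4n)$ in general. Hence $\Lambda(X_2\mid X_1)=0$.

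## 5 CHANGING THE DEPENDENCE AT NO COST

Example 4 uses the rotational symmetry of Gaussian noise. The next theorem shows that no such structure is needed, and that all steps but the last can cost exactly zero.

**Theorem 5 (Closure of Conditional Irrelevance).** Let $(Y,A,B)$ have any joint distribution, with $B$ finite-valued. The following are equivalent.

1. $B$ is a garbling of $A$.
2. For every $\delta>0$ one can adjoin a chain $A=Z_0,Z_1,\dots,Z_n$ with $Y\perp Z_i\mid Z_{i-1}$ for all $i$ and $P(Z_n\ne B)\le\delta$.

In this case $\Lambda(B\mid A)=0$ for every loss.

The chain approaches the given variable $B$ itself, not merely a variable with the same distribution. So $B$ may add a great deal to $A$, although each link of the chain adds nothing to its predecessor.

The proof uses the fact that conditional irrelevance constrains only consecutive pairs. A slow random walk barely changes a feature. A process with the same pair distributions can nevertheless travel all the way from $A$ to $B$.

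## 6 COMPUTING THE CHAINED LOCO SCORE

Let $\mathcal P$ be the convex set of distributions $q$ with $q\le Cp$ for some constant $C$. The negative Bayes risk
$$G(q):=-\inf_a\mathrm E_qL(a,Y)$$
is finite and convex on $\mathcal P$. For finite-valued $A$, let $\mu_A$ be the distribution of the posterior $P(Y\in\cdot\mid A)\in\mathcal P$. Then $v(A)=\int G\,d\mu_A-G(p)$.

**Definition 6 (Parts of a Loss).** A *part* of the loss is a function $F:\mathcal P\to\mathbb R$ such that both $F$ and $G-F$ are convex. For finite-valued $A$ we put $v_F(A):=\int F\,d\mu_A-F(p)$. For general $A$, $v_F(A)$ is the supremum of this quantity over the finite-valued functions of $A$.

For instance, if a prediction task consists of two subtasks whose losses add up, each subtask defines a part.

**Theorem 7 (LOCO Duality).** For every loss and every joint distribution of $(Y,A,B)$,
$$\boxed{\ \Lambda(B\mid A)=\max_{F\text{ a part of the loss}}\big(v_F(B)-v_F(A)\big).\ }$$

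**Interpretation.** The left side is built from models that use two features jointly. The right side only compares standalone performances. Everything in a LOCO score that depends on how $A$ and $B$ are coupled given $Y$ can therefore be avoided by a detour through other features. What remains is the advantage of $B$ on the part of the task that suits it best.

For real $Y$, define the **Murphy curve**
$$M_A(\theta):=\mathrm E|f_A-\theta|-|\mathrm EY-\theta|.$$
It measures the value of $A$ for deciding whether the conditional mean of $Y$ exceeds $\theta$. It is nonnegative, and its integral is $\mathrm{Var}(f_A)$.

**Theorem 8 (Closed Forms).**

1. For squared loss and $\mathrm EY^2<\infty$, the value functions of the parts are exactly $v_w(A)=\int w\,M_A\,d\theta$ with measurable $0\le w\le1$. Hence
$$\Lambda(B\mid A)=\int\big(M_B(\theta)-M_A(\theta)\big)_+\,d\theta .$$
2. For 0–1 loss with finitely many classes, $\Lambda(B\mid A)=(v(B)-v(A))_+$.
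3. For cross-entropy and finite-valued variables, $\Lambda(B\mid A)$ is the unique information of Bertschinger et al. (2014). This is the minimum of $I(Y;B\mid A)$ over all distributions with the given $(Y,A)$- and $(Y,B)$-marginals.

**Estimation.** The squared-loss formula needs only the two standalone regressions, and it is stable under errors in them. For centered predictors $f$ and $\hat f$, the area between their Murphy curves is at most $\|f-\hat f\|_2(\|f\|_2+\|\hat f\|_2)$.

**Example 9 (Frequent and Rare Effects).** Let $Y=X_1+X_2$ with independent features. Let $X_1=\pm1$ with equal probability. Let $X_2=\pm2$ with probability $1/8$ each, and $X_2=0$ otherwise. Both LOCO scores are $1$, and both chained scores are $1/3$. The first feature is better at thresholds $|\theta|<2/3$, and the second is better further out.

## 7 APPLYING THE DUALITY TO DECOMPOSITIONS

The maximizing part in Theorem 7 yields a rule that attains the bound of Proposition 3.

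**Theorem 10 (Exact Range of the Unique Contribution).** Fix any loss.

1. As the rule ranges over all nonnegative rules, $\mathrm{Un}(B\mid A)$ takes exactly the values in
$$\big[(v(B)-v(A))_+,\ \Lambda(B\mid A)\big].$$
2. For every nonnegative rule, $\mathrm{Red}(A_1,\dots,A_k)$ depends only on the separate distributions of the pairs $(Y,A_j)$. For squared loss it depends only on the separate distributions of the predictions $f_{A_j}$. For 0–1 loss it equals $\min_jv(A_j)$.

**Interpretation.** Under squared loss, every nonnegative rule satisfies
$$\mathrm{Red}(A,B)\ge\int\min(M_A,M_B)\,d\theta.$$
If $v(A)$ and $v(B)$ are positive, both curves are positive near $\mathrm EY$, so the redundancy is positive. If the features are also independent and act additively, the synergy equals the redundancy and is positive too. Both principles behind DIP thus fail on *every* such DGP.

A canonical nonnegative rule still exists. Call a family of rules, indexed by value functions, **additive** if $v=v'+v''$ implies $\mathrm{Red}_v=\mathrm{Red}_{v'}+\mathrm{Red}_{v''}$. This is the counterpart of Shapley's additivity axiom.

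**Theorem 11 (Uniqueness of the Additive Rule).** Squared loss and its parts admit exactly one additive family of nonnegative rules. For squared loss it is given by
$$\mathrm{Red}(A_1,\dots,A_k)=\int\min_jM_{A_j}\,d\theta,\qquad \pi(\Gamma)=\int\Big(\min_{S\in\Gamma}M_{X_S}-\max_{S\notin\Gamma}M_{X_S}\Big)_+d\theta .$$
For a categorical target with three or more classes, no additive family of nonnegative rules covers all losses.

**Allowing Negative Pieces.** Say that a rule *ignores irrelevant features* if $Y\perp B\mid A$ implies
$$\mathrm{Red}((A,B),C_1,\dots,C_j)=\mathrm{Red}(A,C_1,\dots,C_j)$$
for all $C_1,\dots,C_j$. This holds whenever redundancy is computed from the joint distribution of $Y$ and the groups' own conditional means or posteriors. Call a rule *continuous* if $\mathrm{Red}$ is continuous in total variation for features on fixed finite alphabets.

**Theorem 12 (Signed Rules).** Let a rule, possibly signed, be continuous and ignore irrelevant features. Then, for finite-valued features, $\mathrm{Red}(A_1,\dots,A_k)$ depends only on the separate distributions of the pairs $(Y,A_j)$.

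For example, $\mathrm{Cov}(f_A,f_B)$ has no extension to such a rule. DIP avoids the theorem through suppression. If $X_1=Y+V$ and $X_2=V$ with independent Gaussian $Y$ and $V$, its dependence term is nonzero, although $X_2$ alone is irrelevant.

**Decomposing a Single DGP.** One might instead let the redundancy of two features depend on which other features were recorded. In the worst case, the freedom gained is exponentially small.

**Theorem 13 (No Consistency Needed).** Let $0\le L\le1$, and let $B$ be a garbling of $A$ with $k$ values. For every $m\ge1$ one can adjoin $2m$ features to $X_1=A$ and $X_2=B$ such that every nonnegative decomposition of the resulting DGP satisfies
$$\mathrm{Un}(\{2\}\mid\{1\})\le12k\,2^{-m/2}.$$

## 8 CONCLUSION

The largest share of a LOCO score that a nonnegative rule can call unique is a standalone advantage on a part of the loss. From three groups on, nonnegative redundancy therefore compares how well features predict separately, and it cannot report how they depend on each other. For that comparison, Theorem 11 gives the only additive answer.

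A method that does report dependence has to leave this framework. It can stay with two groups, give credit to suppressors as DIP does, restrict the admissible DGPs, or give up inclusion–exclusion (Kolchinsky, 2022).

## A THEORY

### A.1 Proofs

#### A.1.1 Necessary Lemmata

**Lemma 14 (Inequalities for Nonnegative Decompositions).** Every nonnegative decomposition satisfies:

1. $(v(X_T)-v(X_S))_+\le\mathrm{Un}(T\mid S)\le\mathrm{LOCO}(X_T\mid X_S)$.
2. $\mathrm{Un}(U\mid S)\le\mathrm{Un}(T\mid S)+\mathrm{Un}(U\mid T)$.
3. $\mathrm{Red}(T,S_2,\dots,S_k)-\mathrm{Red}(S,S_2,\dots,S_k)\le\mathrm{Un}(T\mid S)$.
4. $0\le v(X_{S_i})-\mathrm{Red}(S_1,\dots,S_k)\le\sum_j\mathrm{Un}(S_i\mid S_j)$ for every $i$.

*Proof.* View $\pi$ as a measure, and let $\mathcal E_S$ be the set of patterns containing $S$. Then $v(X_S)=\pi(\mathcal E_S)$, redundancies are measures of intersections, and $\mathrm{Un}(T\mid S)=\pi(\mathcal E_T\setminus\mathcal E_S)$. All claims follow from monotonicity, the union bound and the inclusion $\mathcal E_S\cup\mathcal E_T\subseteq\mathcal E_{S\cup T}$. ∎

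For a rule that is nonnegative for $d\le3$, claims 1 and 2 hold for any three features. Applying them repeatedly along a chain proves **Proposition 3**.

**Lemma 15 (Minima Give Nonnegative Decompositions; Williams and Beer, 2010).** Let $u$ be a monotone set function with $u(\emptyset)=0$. Then $\pi(\Gamma)=(\min_{S\in\Gamma}u(S)-\max_{S\notin\Gamma}u(S))_+$ decomposes $u$, with redundancies $\min_ju(S_j)$.

*Proof.* The number $\pi(\Gamma)$ is the length of the set of $t>0$ for which $\{S:u(S)>t\}=\Gamma$. Sum over the patterns containing $S_1,\dots,S_k$. ∎

#### A.1.2 Proof of Theorem 5

**$1\Rightarrow2$.** Let $B$ take values in an alphabet of $k$ letters. Adjoin $A'$ with $Y\perp A'\mid A$ such that $(Y,A')$ is distributed as $(Y,B)$. Fix an integer $N>6k$ and put $\delta=6k/N$.

Write $P_y$ for probabilities given $Y=y$, and let $\rho(a,b)=P_y(A'=a,B=b)$. For almost every $y$, the two marginals of $\rho$ coincide. We denote them by $\rho(a)$.

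*Step 1: a slow walk.* For each ordered pair of letters $(a,b)$, including $a=b$, draw a path with vertices $(a,b,s)$ for $0\le s\le N$. Identify $(a,b,0)$ with $a$ and $(a,b,N)$ with $b$. Give each path edge the symmetric weight $c(u,w)=1$, and give each letter a loop of weight $c(a,a)=N^2-2k$.

The total weight $c(u)=\sum_wc(u,w)$ is $N^2$ at letters and $2$ elsewhere. Let $Q(u,w)=c(u,w)/c(u)$, and define
$$h(a,b,s)=\Big(1-\frac sN\Big)\rho(a)+\frac sN\rho(b).$$
For every probability vector $\rho$,
$$\sum_uc(u)h(u)=N^2+2k(N-1)=:C.$$
Let $h_a$ be the function $h$ obtained from the point mass at $a$. Start at $W_{-1}=A'$, draw $W_0$ from $c\,h_{A'}/C$, and continue with the kernel $Q$. None of these kernels depends on $y$, so $Y\perp W_{i+1}\mid W_i$.

By linearity, $P_y(W_0=u)=c(u)h(u)/C$. The symmetry of the weights then gives $P_y(W_i=u)=c(u)\,Q^ih(u)/C$.

We have $Qh=h$ away from the letters. Each of the $2k$ path neighbours of a letter $a$ has $h\ge(1-1/N)h(a)$. Hence $Qh\ge(1-2k/N^3)h$ everywhere, and for $0\le i\le2N^2$,
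$$P_y(W_i=u,W_{i+1}=w)\ \ge\ \Big(1-\frac{4k}N\Big)\frac{c(u,w)h(u)}C.\tag{1}$$

*Step 2: a traveller.* Let $\tau$ be uniform on $\{0,\dots,N^2-1\}$ and independent of everything else. Put $t=N^2+N-1$ and
$$T_i=\big(A',B,\min\{(i-\tau)_+,N\}\big),\qquad -1\le i\le t.$$
Then $T_{-1}=T_0=A'$ and $T_t=B$.

At a time $i\ge0$, the traveller moves from $(a,b,s)$ to $(a,b,s+1)$ only if $\tau=i-s$. This move has probability at most $\rho(a,b)/N^2\le h(a,b,s)/N^2$. The traveller rests at $a$ with probability
$$P(\tau>i)\rho(a)+P(\tau\le i-N)\rho(a)\le h(a).$$
There are no other moves, so
$$P_y(T_i=u,T_{i+1}=w)\le\frac{c(u,w)h(u)}{N^2-2k}.\tag{2}$$
Since $(N^2-2k)/C\ge1-2k/N$, inequalities (1) and (2) give
$$P_y(W_i=u,W_{i+1}=w)\ge(1-\delta)\,P_y(T_i=u,T_{i+1}=w)\tag{3}$$
for $0\le i<t$. Inequality (3) also holds for $i=-1$, because $P_y(W_{-1}=W_0=a)=\rho(a)N^2/C$.

*Step 3: hiding the traveller.* Let $R_i(u,w)$ be the difference of the two sides of (3), divided by $\delta$. Each $R_i$ is a probability distribution that depends measurably on $y$. The second marginal of $R_i$ is the first marginal of $R_{i+1}$, and the first marginal of $R_{-1}$ is $\rho$. We can therefore adjoin a process $U$ with $U_{-1}=A'$ which, given $Y=y$, is a Markov chain with pair distributions $R_i$.

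Toss one independent coin with success probability $1-\delta$. Let $\tilde Z$ be the whole process $T$ on success, and the whole process $U$ otherwise. Then $(Y,\tilde Z_i,\tilde Z_{i+1})$ is distributed as $(Y,W_i,W_{i+1})$, so $Y\perp\tilde Z_{i+1}\mid\tilde Z_i$.

Let $Z^*$ be $\tilde Z_t$ if that is a letter, and a fixed letter otherwise. The chain
$$A,\quad A'=\tilde Z_{-1},\quad \tilde Z_0,\ \dots,\ \tilde Z_t,\quad Z^*$$
has $N^2+N+2$ conditionally irrelevant steps, and $Z^*=B$ on success.

**The last step.** The coin is independent of $(Y,B)$, and $L\ge0$. Hence $r(Z^*,B)\ge(1-\delta)r(B)$. Take a predictor $f$ with $\mathrm EL(f(B),Y)\le r(B)+\varepsilon$ and apply it to $Z^*$. This gives
$$\mathrm{LOCO}(B\mid Z^*)\le\varepsilon+\delta\,\mathrm E\max_bL(f(b),Y).\tag{4}$$
The expectation is finite. Letting $N\to\infty$ and then $\varepsilon\to0$ shows that $\Lambda(B\mid A)=0$.

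**$2\Rightarrow1$.** We may map $Z_n$ into the alphabet of $B$. Composing kernels gives
$$P(Z_n=b,\,Y\in E)=\mathrm E\big[\kappa_b(A)\,P(Y\in E\mid A)\big]$$
for some Markov kernel $\kappa$. Such kernels form a weak-\* compact subset of $L^\infty(P_A)^k$. A limit point as $\delta\to0$ exhibits $B$ as a garbling of $A$. ∎

#### A.1.3 Proof of Theorem 7

**Lower bound.** By Jensen's inequality, $v_F$ and $v_{G-F}$ do not decrease when a finite-valued feature is refined. Passing to the supremum, both are monotone on all features, and $v=v_F+v_{G-F}$. Hence
$$v_F(Z')-v_F(Z)\le v_F(Z,Z')-v_F(Z)\le\mathrm{LOCO}(Z'\mid Z).\tag{5}$$
Summing along a chain gives $v_F(B)-v_F(A)\le\Lambda(B\mid A)$.

**Upper bound.** In Steps 1–3, all features are finite-valued.

*Step 1: only posterior distributions matter.* If $\mu_A=\mu_{A'}$, then $A'$ is a garbling of $A$. Indeed, compute the posterior from $A$, and then draw $A'$ from its distribution given that posterior.

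Any two DGPs with target distribution $p$ can be placed on one space, conditionally independent given $Y$. By Theorem 5 and the triangle inequality, $\Lambda(B\mid A)$ therefore depends only on $\mu_A$ and $\mu_B$. We write it as $\Lambda(\mu_B\mid\mu_A)$.

Let $\mathcal K$ be the cone of finite sums
$$\gamma=\sum_jc_j(\nu_j-\delta_{q_j}),\qquad c_j\ge0,$$
where $\nu_j$ is a finitely supported distribution on $\mathcal P$ with mean $q_j$, and $\delta_q$ is the point mass at $q$. We call the $q_j$ the *centers* of $\gamma$ and write $G(\gamma)=\int G\,d\gamma\ge0$.

Let $\mu$ be a finitely supported distribution with mean $p$, and suppose that $\sum_jc_j\delta_{q_j}\le\mu$. We claim that
$$\Lambda(\mu+\gamma\mid\mu)\le G(\gamma),\qquad\Lambda(\mu\mid\mu+\gamma)=0.\tag{6}$$
To see this, couple $\mu$ and $\mu+\gamma$ by moving mass $c_j$ from $q_j$ to $\nu_j$ and leaving the rest in place. Call the coupling $\omega$, and set
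$$P(Z=q,\ Z'=q',\ Y\in dy)=\omega(q,q')\,q'(dy).$$
Then $\mu_Z=\mu$, $\mu_{Z'}=\mu+\gamma$ and $Y\perp Z\mid Z'$. The two LOCO scores are $G(\gamma)$ and $0$, which proves (6).

*Step 2: reusing a small reserve.* Let $\sigma=\mu_B-\mu_A$, and suppose that $\sigma=\alpha-\beta$ with $\alpha,\beta\in\mathcal K$. We show that
$$\Lambda(B\mid A)\le G(\alpha).\tag{7}$$
We cannot apply (6) directly, because $\mu_A$ and $\mu_B$ may have no mass at the centers.

Choose a finitely supported distribution $\xi$ on $\mathcal P$ with mean $p$ and positive mass at every center of $\alpha$ and $\beta$. Such a $\xi$ exists because the centers have bounded densities with respect to $p$: give each a small mass, and put the rest on the normalized remainder of $p$.

Fix $\varepsilon\in(0,1)$ and an integer $n$. Put $\eta=(1-\varepsilon)/n$ and
$$\mu_i=(1-\varepsilon)\Big(\big(1-\tfrac in\big)\mu_A+\tfrac in\mu_B\Big)+\varepsilon\xi,\qquad0\le i\le n.$$
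Then $\mu_i+\eta\alpha=\mu_{i+1}+\eta\beta$. Every $\mu_i$ dominates $\varepsilon\xi$. For large $n$, (6) therefore applies both to $(\mu_i,\eta\alpha)$ and to $(\mu_{i+1},\eta\beta)$. This gives $\Lambda(\mu_{i+1}\mid\mu_i)\le\eta G(\alpha)$, and so $\Lambda(\mu_n\mid\mu_0)\le G(\alpha)$.

By (6), going from $\mu_A$ through $(1-\varepsilon)\mu_A+\varepsilon\delta_p$ to $\mu_0$ costs at most $\varepsilon G(\xi-\delta_p)$. Going from $\mu_n$ through $(1-\varepsilon)\mu_B+\varepsilon\delta_p$ to $\mu_B$ costs at most $\varepsilon v(B)$. Letting $\varepsilon\to0$ proves (7).

*Step 3: constructing the part.* The vector space $\mathcal V=\mathcal K-\mathcal K$ contains $\sigma=(\mu_B-\delta_p)-(\mu_A-\delta_p)$. The functional
$$\Theta(\zeta):=\inf\{G(\alpha):\alpha\in\mathcal K,\ \alpha-\zeta\in\mathcal K\}$$
is finite, nonnegative and sublinear on $\mathcal V$. By the Hahn–Banach theorem there is a linear functional $\ell\le\Theta$ with $\ell(\sigma)=\Theta(\sigma)$. For $\gamma\in\mathcal K$ we have $\Theta(-\gamma)=0$ and $\Theta(\gamma)\le G(\gamma)$, so
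$$0\le\ell(\gamma)\le G(\gamma).\tag{8}$$
Extend $\ell$ linearly to all finitely supported signed measures on $\mathcal P$, and put $F(q)=\ell(\delta_q)$. Then (8) says exactly that $F$ and $G-F$ are convex. By (7),
$$\Lambda(B\mid A)\le\Theta(\sigma)=\ell(\sigma)=v_F(B)-v_F(A).$$

*Step 4: general features.* Choose finite-valued functions $A'$ of $A$ and $B'$ of $B$ that each lose at most $\varepsilon$ of predictive power. By (5), they lose at most $\varepsilon$ under every part. With $F$ from Step 3,
$$\Lambda(B\mid A)\le\Lambda(B'\mid A')+\varepsilon\le v_F(B)-v_F(A)+2\varepsilon .$$
This proves the formula with a supremum.

The linear functionals on $\mathcal V$ that satisfy (8) form a compact set under pointwise convergence, by Tychonoff's theorem. On this set, $v_F(A)$ is a uniform limit of the continuous functions $\ell\mapsto\ell(\mu_{A'}-\delta_p)$, and likewise for $B$. So the supremum is attained. ∎

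#### A.1.4 Proof of Theorem 8

**Squared loss.** We may assume that $\mathrm EY=0$ and that $Y$ is not constant. Put $m(q)=\mathrm E_qY$. Up to an affine function, $G=m^2$. Every part $F$ therefore satisfies
$$0\le F(x+u)+F(x-u)-2F(x)\le2m(u)^2\tag{9}$$
whenever $x\pm u\in\mathcal P$. Moreover, $F$ is continuous on closed segments, because $F$ and $G-F$ are upper semicontinuous there and have a continuous sum.

The directional derivative of $F$ at $p$ is sublinear. By (9) it is odd, and hence linear. After subtracting an affine function, we have $0\le F\le m^2$.

We claim that $m(q)=m(q')$ implies $F(q)=F(q')$. By continuity on segments, we may assume that $q,q'\ge cp$ for some $c>0$. Let $z$ be a positive multiple of $q'-q$, so small that $x\pm z\in\mathcal P$ for all $x$ on the segment from $p$ to $q$. Put $s(x)=F(x+z)-F(x-z)$.

Since $m(z)=0$, applying (9) to $u+z$ and to $u-z$ gives
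$$|s(x+u)-s(x-u)|\le2m(u)^2$$
along this segment. Subdividing the segment ever more finely yields $s(q)=s(p)$. We have $s(p)=0$, because $F$ vanishes where $m$ does. On the line through $q$ and $q'$, $F$ is both convex and concave, hence affine. Its slope there is zero because $s(q)=0$. This proves the claim.

Thus $F=\psi\circ m$, where $\psi(t)$ and $t^2-\psi(t)$ are convex on the interval $m(\mathcal P)$. Equivalently, $\psi''=2w$ with $0\le w\le1$. Conversely, every such $w$ defines a part.

Let $e_\theta(t)=(t-\theta)_+$ for $\theta\ge0$, and $e_\theta(t)=(\theta-t)_+$ for $\theta<0$. Then
$$\psi(t)=\int2w(\theta)e_\theta(t)\,d\theta,\qquad M_A(\theta)=2\,\mathrm Ee_\theta(f_A).$$
Hence $v_F(A)=\int wM_A$ for finite-valued $A$. The identity extends to all $A$, since finite-valued functions $A'$ of $A$ satisfy $M_{A'}\le M_A$ and $\int(M_A-M_{A'})=v(A)-v(A')$. Maximizing over $w$ gives the formula.

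We record two extensions for later use. First, the proof applies unchanged to the squared loss of a real function of $Y$. Second, $v_w$ is the value function of the loss $\psi(y)-\psi(a)-\psi'(a)(y-a)$, whose parts correspond to the weights $0\le w'\le w$. Its chained score is therefore
$$\Lambda_w(B\mid A)=\int w\,(M_B-M_A)_+\,d\theta.\tag{10}$$

**0–1 loss.** Discard classes of probability zero. Then $\mathcal P$ is a simplex and $G(q)=\max_yq_y-1$. On the cell where $q_y$ is maximal, a part $F$ is both convex and concave, so it equals a linear form $\ell_y$.

Agreement on the common face of two cells gives $\ell_y-\ell_z=\lambda_{yz}(q_y-q_z)$ with $\lambda_{yz}=\lambda_{zy}$. Summing around any three classes shows that all $\lambda_{yz}$ equal one number $\lambda$. Thus $F=\lambda G$ up to an affine function, and convexity forces $\lambda\in[0,1]$. Theorem 7 gives the formula.

**Cross-entropy.** Write $UI(B\mid A)$ for the stated minimum. By Theorem 7, $\Lambda$ depends only on the two marginals, so $\Lambda\le UI$.

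For finite-valued variables, Rauh et al. (2019, Proposition 2) prove that $UI(C\mid A)\le UI(B\mid A)+UI(C\mid B)$. Since $UI\le\mathrm{LOCO}$, every finite-valued chain costs at least $UI(B\mid A)$. The chains constructed in A.1.2 and A.1.3 are finite-valued and approach $\Lambda$. Hence $UI\le\Lambda$. ∎

#### A.1.5 Proof of Theorem 10

*Claim 1.* Lemma 14(1) and Proposition 3 give the two bounds. By Lemma 15, every part $F$ defines a nonnegative rule with
$$\mathrm{Red}(A_1,\dots,A_k)=\min_jv_F(A_j)+\min_jv_{G-F}(A_j).$$
Under this rule, $\mathrm{Un}(B\mid A)\ge v_F(B)-v_F(A)$. The maximizer in Theorem 7 therefore attains the upper endpoint, and $F=0$ attains the lower one. Convex combinations of these two rules fill the interval.

*Claim 2.* If $(Y,A_j)$ and $(Y,A_j')$ have the same distribution, Theorem 7 gives $\Lambda(A_j\mid A_j')=\Lambda(A_j'\mid A_j)=0$ under any coupling. For squared loss, Theorem 8 gives the same conclusion whenever the two predictions have the same distribution. By Lemma 14(3) and Proposition 3, we can replace the $A_j$ by the $A_j'$ one at a time without changing the redundancy.

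For 0–1 loss, apply Lemma 14(4) to an index $i$ that minimizes $v(A_i)$. By Theorem 8, all terms $\mathrm{Un}(A_i\mid A_j)$ vanish. ∎

#### A.1.6 Proof of Theorem 11

*Existence.* For each $\theta$, the set function $S\mapsto M_{X_S}(\theta)$ is monotone by Jensen's inequality. Apply Lemma 15 and integrate against $w$.

*Uniqueness.* Let $(\mathrm{Red}_w)$ be an additive family of nonnegative rules, and abbreviate $M_j=M_{A_j}$. Take an interval $I$ of length $\eta$, and choose an index $i$ that minimizes $M_i$ at some point of $I$. Murphy curves are 2-Lipschitz, so $M_i-M_j\le4\eta$ on $I$ for all $j$. Lemma 14(4), Proposition 3 and (10) give
$$\Big|\mathrm{Red}_{w1_I}(A_1,\dots,A_k)-\int_Iw\min_jM_j\,d\theta\Big|\le4k\eta^2.$$
Sum over a partition of $[-R,R]$ using additivity, and let $\eta\to0$. The remaining weight $w1_{\{|\theta|>R\}}$ contributes between $0$ and $\int_{|\theta|>R}M_1$, which tends to zero as $R\to\infty$. So $\mathrm{Red}_w=\int w\min_jM_j$. The redundancies determine $\pi$ by inclusion–exclusion.

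*Three or more classes.* Choose centered orthonormal functions $u_1(Y)$ and $u_2(Y)$, and write $u=(u_1,u_2)$. Let $v_e$ be the value function of squared loss for $e\cdot u(Y)$. The sum of $v_e$ over an orthonormal basis of $\mathbb R^2$ is the value function of the loss $\|u(y)-a\|^2$. It does not depend on the basis.

For small $\varepsilon>0$, define $A,B\in\{\pm1\}$ by
$$P(A=s\mid Y)=\tfrac12\big(1+s\varepsilon u_1(Y)\big),\qquad P(B=s\mid Y)=\tfrac12\big(1+s\varepsilon u_2(Y)\big).$$
Then $\mathrm E(u\mid A)=(\varepsilon A,0)$ and $\mathrm E(u\mid B)=(0,\varepsilon B)$.

For each standard basis vector, one of the two features has no predictive power, so the total redundancy is $0$. For each vector of the basis rotated by $45^\circ$, both predictions are uniform on $\pm\varepsilon/\sqrt2$. There $\Lambda=0$, so the redundancy is $\varepsilon^2/2$. Additivity would give $0=\varepsilon^2$. ∎

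#### A.1.7 Proof of Theorem 12

Write $A\succeq B$ if $\mathrm{Red}(A,B,\mathbf C)=\mathrm{Red}(B,\mathbf C)$ for every finite list $\mathbf C$ of adjoined features. If $Y\perp B\mid A$, then
$$\mathrm{Red}(A,B,\mathbf C)=\mathrm{Red}((A,B),B,\mathbf C)=\mathrm{Red}(B,\mathbf C),$$
where the second equality holds because patterns are closed under supersets. So $A\succeq B$.

The relation $\succeq$ is transitive. Indeed, $\mathrm{Red}$ is symmetric, and $A\succeq Z\succeq B$ gives
$$\mathrm{Red}(A,B,\mathbf C)=\mathrm{Red}(A,Z,B,\mathbf C)=\mathrm{Red}(Z,B,\mathbf C)=\mathrm{Red}(B,\mathbf C).$$

Now let $A$, $A'$ and $\mathbf C$ be finite-valued, with $(Y,A)$ distributed as $(Y,A')$. Theorem 5 provides features $Z^*$ on the alphabet of $A'$ with $A\succeq Z^*$ and $P(Z^*\ne A')\to0$. By continuity, $\mathrm{Red}(A,A',\mathbf C)=\mathrm{Red}(A',\mathbf C)$. Exchanging $A$ and $A'$ gives $\mathrm{Red}(A,\mathbf C)=\mathrm{Red}(A',\mathbf C)$. The claim follows by replacing the arguments one at a time. ∎

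#### A.1.8 Proof of Theorem 13

We may assume that $2^{m/2}>12k$, since $v\le1$. Put $N=\lfloor2^{m/2}\rfloor-1$, so that $N\ge2^{m/2}/2>6k$. Section A.1.2 gives a chain $A,Z_1,\dots,Z_n$ of conditionally irrelevant steps with $n=N^2+N+2\le2^m$. By (4), $\mathrm{LOCO}(B\mid Z_n)\le6k/N$.

Take distinct words $g_1,\dots,g_n\in\{0,1\}^m$ such that consecutive words differ in one position, as in a Gray code. Index the new features by $(j,b)\in\{1,\dots,m\}\times\{0,1\}$, and let $S_i=\{(j,g_i(j)):j\le m\}$.

Encode each $Z_i$ in a finite cyclic group. Using fresh randomness, split it into $m$ shares that are uniform subject to summing to $Z_i$. Store the $j$-th share in the feature $(j,g_i(j))$.

An incomplete set of shares is independent noise. A group of new features is therefore equivalent, for predicting $Y$, to the list of those $Z_i$ whose set $S_i$ it contains. This remains true when $A$ or $B$ is added to the group. The set $S_i\cup S_{i+1}$ contains no $S_l$ other than $S_i$ and $S_{i+1}$.

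Hence the groups $\{1\},S_1,\dots,S_n,\{2\}$ have the same consecutive LOCO scores as $A,Z_1,\dots,Z_n,B$. Claims 1 and 2 of Lemma 14 give
$$\mathrm{Un}(\{2\}\mid\{1\})\le6k/N\le12k\,2^{-m/2}.\qquad∎$$

### A.2 Examples and Estimation

**Example 4.** The variables $Y,V,V'$ are independent $\mathcal N(0,2)$, so $v(Z_i)=1$. Put $\phi=\pi/(2n)$. The sum $Z_{i-1}+Z_i$ is $Y$ plus independent noise of variance $2\cos^2\phi$. The difference $Z_i-Z_{i-1}$ is independent of the pair consisting of $Y$ and this sum. Each step therefore costs
$$\frac{2}{1+\cos^2\phi}-1=\frac{\sin^2\phi}{1+\cos^2\phi}\le\phi^2.$$

**Example 9.** The Murphy curves are $M_{X_1}(\theta)=(1-|\theta|)_+$ and $M_{X_2}(\theta)=(2-|\theta|)_+/4$. Both have integral $1$. The region where the first exceeds the second has width $4/3$, and the gap falls linearly from $1/2$ at $\theta=0$ to zero at its ends. Its area is $1/3$.

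**Stability.** For real $s$ and $t$,
$$2\int|e_\theta(s)-e_\theta(t)|\,d\theta=|s_+^2-t_+^2|+|s_-^2-t_-^2|\le|s-t|\,(|s|+|t|).$$
Inserting $f$ and $\hat f$, taking expectations and applying the Cauchy–Schwarz inequality gives the bound stated in Section 6.
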